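# VALUE-DIRECTED EXPLORATION WITHOUT CURIOSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-directed exploration rewards an agent for model uncertainty to the extent that the uncertainty affects task value. Its regret guarantee, however, relies on an extra curiosity term that rewards all uncertainty, and practical versions drop this term. We determine what happens without it, for kernelized dynamics with Gaussian noise. A value-gradient bonus has linear regret. So does a bonus equal to the spread of the current policy's task value, for every fixed coefficient. In contrast, the spread of the model's *optimal* task value gives the known value-directed rate up to a factor $N^{o(1)}$, where $N$ is the number of episodes. We identify this factor sharply. For finite-rank kernels, the worst-case regret under the best tuning is $\sqrt N\,e^{\alpha\sqrt{\log N}}$ up to logarithms, where $\alpha$ is the signal-to-noise ratio accumulated over an episode. Every curiosity-free bonus built from either task value needs a number of episodes exponential in the horizon. Taking the spread of the bonus-augmented value removes both losses, still with no curiosity term.

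## 1 INTRODUCTION

Scalable optimistic methods in model-based reinforcement learning (MBRL) plan under a learned mean model and add an exploration bonus to the reward. A bonus that measures raw model uncertainty draws the agent to any poorly modeled feature of the environment, such as a noisy TV. VDO-MBRL (Anonymous, 2027) addresses this by measuring uncertainty through a critic trained on the task reward alone. Its regret is governed by a value-weighted information gain.

The bonus in that analysis differs from the bonuses in the experiments. The analyzed bonus contains a multiple of the squared model uncertainty, with a coefficient cubic in the horizon. This term ignores the task and still pays the agent to watch the TV. The implemented bonuses, VDO-grad and VDO-spread, omit it as a higher-order correction and are presented as two estimates of the same quantity. Neither has a guarantee. We therefore ask: *can an agent explore efficiently if it is paid only for disagreement about value?*

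There are two obstacles. The value may be nearly flat across typical model predictions and yet differ at the true next-state mean. The mean model may also underestimate the chance of reaching the states where disagreement occurs. We show that the first obstacle is fatal for gradients but costs the spread only logarithmic factors. The second has a cost that we compute up to logarithms.

**Contributions.** First, we prove regret guarantees for the spread bonus with no curiosity term, using a unique continuation inequality for Gaussian-smoothed values. The task-only rule needs two ordinary planning passes, in place of the policy-dependent objective of VDO-MBRL. Second, we prove a matching lower bound that holds for every tuning of the bonus coefficient, including data-dependent tuning. Third, we show that the choices of statistic and critic each decide whether learning succeeds. Table 1 summarizes the results.

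| Bonus | Critic | Worst-case regret | Result |
|---|---|---|---|
| Gradient | Any of the three below | $\Omega(N)$ | Proposition 5.4 |
| Spread | Task value of the current policy | $\Omega(N)$ for each fixed coefficient | Proposition 5.5 |
| Spread | Optimal task value of the model | $\widetilde\Theta\big(\sqrt N\,e^{\alpha\sqrt{\log N}}\big)$ | Theorems 5.1, 5.2 |
| Spread | Bonus-augmented value | $\widetilde{\mathcal O}(\sqrt N)$ | Theorem 5.6 |

*Table 1: Regret without curiosity for finite-rank kernels and a fixed horizon $T\ge3$. The constant $\alpha$ is defined in equation 5.*

## 2 RELATED WORKS

**Optimistic exploration in MBRL.** LC³ (Kakade et al., 2020) and H-UCRL (Curi et al., 2020) avoid bonuses by optimizing over plausible dynamics. Posterior sampling avoids them by planning in a sampled model (Flynn et al., 2026). Among mean-model planners, SOMBRL (Sukhija et al., 2025) uses curiosity alone, and VDO-MBRL combines it with a value-gradient term. Value-dependent tabular bonuses likewise retain a pure count term (Azar et al., 2017; Zanette & Brunskill, 2019; Zhang et al., 2024). We know of no earlier regret bound for mean-model planning with the value spread as the only bonus.

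**Value disagreement.** Disagreement among value estimates has been used to select goals (Zhang et al., 2020). Uncertainty Bellman equations propagate it through time to control posterior variances (O'Donoghue et al., 2018; Luis et al., 2023). Our results concern frequentist regret, and they separate critics that include future bonuses from critics that do not.

**Techniques.** Lemma 4.2 adapts the logarithmic convexity argument for backward parabolic equations (Agmon & Nirenberg, 1963). Lemma A.2 is the composition principle of Gaussian differential privacy (Dong et al., 2022). Lemmas A.1 and A.3 follow the smoothing and gradient comparisons of Anonymous (2027, Appendices A, C and D), and Theorem 5.6 inserts Lemma 4.2 into the backward construction of their Appendix C. Exponential lower bounds from long chains are classical for undirected exploration (Osband et al., 2019).

## 3 PROBLEM SETTING

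States lie in $\mathbb R^d$ and episodes have length $T\ge2$. An input is a triple $z=(t,s,a)$, and
$$s_{t+1}=f^\star(z_t)+\epsilon_t,\qquad t=0,\dots,T-1,$$
with $s_0$ drawn from a fixed distribution. We take the action set to be finite to avoid measurability questions. No bound depends on its size. Write $V^\pi_t$ and $V^\star_t$ for the policy value and optimal value under $f^\star$, and $\pi^\star$ for an optimal policy. The regret over $N\ge8$ episodes is
$$R_N=\sum_{n=1}^N\mathbb E_{s_0}\big[V_0^\star(s_0)-V_0^{\pi_n}(s_0)\big].$$

### 3.1 ASSUMPTIONS

**Assumption 3.1 (Regularity).** *The reward $r(z)\in[0,1]$ is known and measurable. The noise terms are independent with $\epsilon_t\sim\mathcal N(0,I)$.*

**Assumption 3.2 (RKHS dynamics).** *We have $f^\star=f_0+h$ for a known nominal model $f_0$. Each coordinate satisfies $\|h_j\|_k\le B$, and $k(z,z)\le\kappa$.*

After rescaling, the setting of Anonymous (2027) is the stationary case with $f_0=0$, so our upper bounds apply to it. Our lower bounds use stage-dependent inputs, and most use a nonzero $f_0$.

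Let $\hat h_{n-1}$ and $\sigma_{n-1}$ be the Gaussian process posterior mean and standard deviation after $n-1$ episodes, computed with unit noise variance. Let $\Gamma_N$ be the supremum of $\frac12\log\det(I+K)$ over kernel matrices $K$ of $NT$ inputs. Fix $\delta\le1/4$.

**Assumption 3.3 (Calibration).** *A constant $\beta\ge1$ satisfies, with probability at least $1-\delta$, $|h_j(z)-\hat h_{n-1,j}(z)|\le\beta\sigma_{n-1}(z)$ for all $n\le N$, $j$ and $z$.*

The choice $\beta=B+\sqrt{2\Gamma_N+2\log(d/\delta)}$ is valid (Abbasi-Yadkori, 2012).

Since $|h_j|\le\rho:=B\sqrt\kappa$, we shift each confidence interval into this prior range. Set
$$\tau_n=\min\{\rho,\beta\sigma_{n-1}\},\qquad \mu_{n,j}=f_{0,j}+\operatorname{clip}_{[-(\rho-\tau_n),\,\rho-\tau_n]}(\hat h_{n-1,j}).$$
The shifted interval contains the intersection of the original one with $[-\rho,\rho]$. Hence, on the calibration event,
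$$\|f^\star(z)-\mu_n(z)\|_\infty\le\tau_n(z)\le\rho .\tag{1}$$

### 3.2 BACKGROUND

For a bounded function $F$, write $\overline F(y)=\mathbb E F(y+\epsilon)$. The value-weighted information gain is
$$\Gamma_N^\star=\sup\ \frac12\sum_{n,t,j}\log\Big(1+\big[\partial_j\overline V{}^\star_{t+1}(f^\star(z_{n,t}))\,\sigma_{n-1}(z_{n,t})\big]^2\Big),$$
where the supremum is over input histories. Anonymous (2027, Theorem 5.1) proves
$$R_N=\widetilde{\mathcal O}\big(\beta\sqrt{N\Gamma^\star_N}+\beta^2\Gamma_N\big)\tag{2}$$
for a bonus that includes the curiosity term $3T^3\min\{d\beta^2\sigma_{n-1}^2,1\}$.

In our results, $\widetilde{\mathcal O}$ hides factors polynomial in $T$, $\log N$ and $\log(1/\delta)$. Constants may depend on $d$, $B$ and $\kappa$, and the power of $\log N$ may depend on $d$. Exponential dependence on $T$ is always shown. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

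## 4 CURIOSITY-FREE EXPLORATION

Fix an episode and drop the index $n$. Given a bonus $b\ge0$, the agent acts greedily for the recursion
$$U_T=0,\qquad U_t(s)=\max_a\big\{r(z)+b(z)+\overline U_{t+1}(\mu(z))\big\}.\tag{3}$$
The stage-$t$ bonus is computed from a function $F_{t+1}$, called the critic.

**Definition 4.1 (Curiosity-free bonus).** *A bonus is curiosity-free if it vanishes at stage $t$ whenever $F_{t+1}$ is constant.*

**Spread bonus.** We idealize VDO-spread by a Gaussian ensemble at the calibrated scale:
$$S[F](z)=\operatorname{Std}_{\xi\sim\mathcal N(0,I)}\big[\overline F_{t+1}(\mu(z)+\tau(z)\xi)\big].$$
Its linearization $\tau(z)\|\nabla\overline F_{t+1}(\mu(z))\|_2$ is VDO-grad. Both are curiosity-free, but only the spread controls the value error over the whole confidence box.

**Lemma 4.2 (Unique continuation).** *Let $F_{t+1}$ be measurable with values in $[0,T]$, and put $c_N=6\,[2(1+\rho^2)\log N]^{d/4}$. If $\|y-\mu(z)\|_\infty\le\tau(z)\le\rho$, then*
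$$\big|\overline F_{t+1}(y)-\overline F_{t+1}(\mu(z))\big|\le c_N\big(S[F](z)+T/N\big).\tag{4}$$

A Taylor bound leaves a remainder of order $\tau^2$, which is one reason for the curiosity term. The remainder in equation 4 is of order $1/N$ and can be left out of the bonus.

**Choice of critic.** We consider three critics.

- The *greedy task critic* $W$ solves equation 3 with $b=0$. One planning pass computes $W$, and a second computes the policy.
- The *on-policy task critic* $W^\pi$ is the mean-model task value of the policy that equation 3 returns. The stage-$t$ bonus involves only later stages, so backward induction defines $\pi$ and $W^\pi$ together. This is the fixed point of the implemented scheme, which freezes the current policy's critic during each update.
- The *augmented critic* is $U$ itself, with $U_t$ truncated at $T-t$ after each backup.

## 5 THEORETICAL RESULTS

Define $u_N$ by $\Phi(-u_N)=N^{-1/2}$, and set
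$$\alpha=\rho\sqrt{d(T-2)},\qquad \Psi_N=\sqrt N\,\Phi(\alpha-u_N).\tag{5}$$
The quantity $\Psi_N$ is the largest factor by which a Gaussian mean shift of length $\alpha$ can increase the probability of an event of probability $N^{-1/2}$. It lies in $[1,\sqrt N]$. Standard normal tail estimates give
$$\Psi_N\ge\tfrac12\sqrt N\ \text{ for }N\le e^{\alpha^2},\qquad \Psi_N=e^{\alpha\sqrt{\log N}-\alpha^2/2+o(1)}\ \text{ as }N\to\infty .$$

**Theorem 5.1 (Task-only spread).** *Under Assumptions 3.1–3.3, use $b=\lambda S[W]$ with $\lambda=c_Ne^{\alpha u_N-\alpha^2/2}$. With probability at least $1-3\delta$,*
$$R_N=\widetilde{\mathcal O}\Big(\Psi_N\sqrt N\,\big(1+\beta\sqrt{\Gamma_N^\star}\big)+\Psi_N^2\,\beta^2\Gamma_N\Big).$$

For a fixed horizon and $\Gamma_N^\star=\Omega(1)$, this is equation 2 up to $N^{o(1)}$. For a kernel of fixed finite rank with the standard $\beta$, it is $\widetilde{\mathcal O}(\Psi_N\sqrt N)$ for all $N$ and $T$, because $\Psi_N\le\sqrt N$. The next result shows that no tuning improves this.

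**Theorem 5.2 (Matching lower bound).** *For each $\rho>0$ there is $c_\rho>0$ with the following property. For all $T\ge3$ and $N\ge8$, there is an instance with $d=1$, two actions and a rank-two kernel on which the bonus $\lambda_nS[W]$ has*
$$R_N\ge(c_\rho\Psi_N-1)\sqrt N$$
*with probability at least $1/2$. This holds for every sequence $\lambda_n\ge0$, even one chosen from the data.*

Regret is thus linear for about $e^{\alpha^2}$ episodes, and afterwards it exceeds $\sqrt N$ by more than any power of $\log N$. The second effect is specific to bonuses proportional to the spread. Appendix B.3 shows that squaring the spread replaces $\Psi_N$ by $e^{\alpha^2/2}$, in a bound that is no longer value-weighted. The exponential dependence on the horizon survives every such change.

**Theorem 5.3 (Horizon barrier).** *For all $\rho>0$ and $T\ge3$, there is an instance with $d=1$, two actions and a rank-one kernel such that the following holds. For every curiosity-free bonus computed from $W$ or $W^\pi$, and every $8\le N\le e^{\alpha^2/2}$, we have $R_N\ge(\Phi(\rho)-\frac12)N/8$ with probability at least $1/2$.*

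Theorem 5.1 needs both the spread and the greedy critic.

**Proposition 5.4 (Derivatives fail).** *For each $m\ge1$ there are $c>0$ and an instance with $T=2$ such that the following holds for all three critics. Any bonus that vanishes when the derivatives of $\overline F_{t+1}$ of orders $1,\dots,m$ vanish at $\mu(z)$ has $R_N=cN$.*

**Proposition 5.5 (The on-policy critic fails).** *There is an absolute constant $c>0$ such that, for every fixed $\lambda\ge0$ and every $N$, some instance with $T=3$, $d=1$, $\rho=2$ and a rank-one kernel gives the bonus $\lambda S[W^\pi]$ regret at least $cN$ with probability at least $1/2$.*

Finally, changing the critic removes all of these losses.

**Theorem 5.6 (Augmented spread).** *Under Assumptions 3.1–3.3, use $b=c_NS[U]$. With probability at least $1-3\delta$,*
$$R_N=\widetilde{\mathcal O}\big(1+\beta\sqrt{N\Gamma_N^\star}+\beta^2\Gamma_N\big).$$

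Appendix A proves Lemma 4.2 and the shared tools. Appendices B and C prove the upper bounds, and Appendix D proves the lower bounds.

## 6 CONSEQUENCES FOR PRACTICE

**Noisy TV.** Removing curiosity can change the regret rate. Split the state as $(x,y)$ and model the two blocks with separate kernels. Suppose that the reward and the dynamics, nominal model and kernel of the $x$ block do not involve $y$. By backward induction, no critic or spread depends on $y$. Theorems 5.1 and 5.6 then hold with the dimension and information gains of the $x$ block alone, however $y$ evolves.

The bonus behind equation 2 lacks this property. Suppose the only uncertain transition is a last-stage action that forfeits reward $1/2$ and always has unit posterior width in $y$, as when it shows a new channel each time. The curiosity term pays $3T^3$ for this action, which causes linear regret. The spread rules have zero regret.

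**Scope.** We analyze exact planning in the mean model with an infinite Gaussian ensemble. The factor $c_N$ is exponential in $d$, whereas the constants in equation 2 are polynomial in $d$. The experiments of Anonymous (2027) use finite ensembles and begin with a curiosity-driven warmup, so our lower bounds do not contradict them. The lower bounds do identify failures that such a warmup may help to prevent.

## 7 CONCLUSION

Under Gaussian process noise, disagreement about value suffices for efficient exploration, provided that it is measured by the spread of a suitable critic. With the optimal task value as critic, dropping curiosity costs the factor $\Psi_N$, up to logarithms and powers of the horizon. With the augmented value as critic, the value-weighted rate is retained. Guarantees for finite ensembles and polynomial dependence on the state dimension remain open.

## REFERENCES

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.

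S. Agmon and L. Nirenberg. Properties of solutions of ordinary differential equations in Banach space. *Communications on Pure and Applied Mathematics*, 16, 1963.

Anonymous. Value-directed exploration for efficient model-based reinforcement learning. Submitted to *ICLR*, 2027.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

S. Curi, F. Berkenkamp, and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. In *NeurIPS*, 2020.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84, 2022.

H. Flynn, J. Watson, I. Posner, and J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. In *NeurIPS*, 2020.

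C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, and J. Peters. Model-based uncertainty in value functions. In *AISTATS*, 2023.

B. O'Donoghue, I. Osband, R. Munos, and V. Mnih. The uncertainty Bellman equation and exploration. In *ICML*, 2018.

I. Osband, B. Van Roy, D. Russo, and Z. Wen. Deep exploration via randomized value functions. *JMLR*, 20, 2019.

B. Sukhija, L. Treven, C. Sferrazza, F. Dörfler, P. Abbeel, and A. Krause. SOMBRL: Scalable and optimistic model-based RL. In *NeurIPS*, 2025.

A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In *ICML*, 2019.

Y. Zhang, P. Abbeel, and L. Pinto. Automatic curriculum learning through value disagreement. In *NeurIPS*, 2020.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. In *COLT*, 2024.

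## A TECHNICAL RESULTS

### A.1 UNIQUE CONTINUATION

*Proof of Lemma 4.2.* Drop the arguments $z$ and $t$, and write $S=S[F](z)$. The case $\tau=0$ is trivial. Otherwise put
$$g(x)=\overline F(\mu+\tau x),\qquad G(x)=F\big(\mu+\sqrt{1+\tau^2}\,x\big),\qquad \gamma=\frac{\tau}{\sqrt{1+\tau^2}} .$$
Then $g(x)=\mathbb E\,G(\gamma x+\sqrt{1-\gamma^2}\,\epsilon)$, so $g$ is the Ornstein–Uhlenbeck smoothing of $G$. Expand $G=\sum_{\ell\in\mathbb N_0^d}G_\ell H_\ell$ in orthonormal Hermite polynomials. It follows that
$$g=\sum_\ell\gamma^{|\ell|}G_\ell H_\ell,\qquad \sum_{\ell\ne0}\gamma^{2|\ell|}G_\ell^2=S^2,\qquad\sum_\ell G_\ell^2\le T^2 .$$

For $0<p<1$, Mehler's formula gives
$$\sum_\ell p^{|\ell|}H_\ell(x)^2=(1-p^2)^{-d/2}\exp\Big(\frac{p\|x\|_2^2}{1+p}\Big).\tag{6}$$
By Cauchy–Schwarz, the series for $g$ therefore converges locally uniformly. Since $g$ is continuous, the expansion holds at every point.

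Let $\theta=1/\log N\le1/2$ and $p=\gamma^{2\theta}$. Bernoulli's inequality gives $1-p^2\ge2\theta(1-\gamma^2)\ge2\theta/(1+\rho^2)$. For $\|x\|_\infty\le1$, apply Cauchy–Schwarz, then Hölder's inequality and equation 6:
$$|g(x)-G_0|\le\Big(\sum_{\ell\ne0}\gamma^{2(1-\theta)|\ell|}G_\ell^2\Big)^{1/2}\Big(\sum_\ell p^{|\ell|}H_\ell(x)^2\Big)^{1/2}\le S^{1-\theta}T^\theta\Big(\frac{e(1+\rho^2)}{2\theta}\Big)^{d/4}.$$
Also $S^{1-\theta}T^\theta\le N^\theta(S+T/N)=e(S+T/N)$. Adding the bounds at $x=(y-\mu)/\tau$ and $x=0$ proves the claim. □

### A.2 GAUSSIAN COMPARISONS

**Lemma A.1 (Smoothing).** *Let $G$ be bounded and let $F$ take values in $[0,H]$. For all $x,y$,*

1. $\|\nabla\overline G(x)\|_2^2\le\overline{G^2}(x)$ *and* $\|\nabla^2\overline F(x)\|_{\rm op}\le H$;
2. $\overline F(y)\le(1+1/T)\,\overline F(x)+\frac12TH\|x-y\|_2^2$.

*Proof.* For a unit vector $v$, let $Z=v^\top\epsilon$. Differentiating the Gaussian density gives
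$$v^\top\nabla\overline G(x)=\mathbb E[Z\,G(x+\epsilon)],\qquad v^\top\nabla^2\overline F(x)v=\mathbb E[(Z^2-1)(F(x+\epsilon)-H/2)].$$
Cauchy–Schwarz proves part 1.

Let $p_x$ be the density of $\mathcal N(x,I)$. Then $\|\sqrt{p_x}-\sqrt{p_y}\|_{L^2}^2=2(1-e^{-\|x-y\|_2^2/8})\le\|x-y\|_2^2/4$. The triangle inequality in $L^2$ gives
$$\overline F(y)^{1/2}\le\overline F(x)^{1/2}+\tfrac12\sqrt H\,\|x-y\|_2 .$$
Square this and use $(v+w)^2\le(1+1/T)v^2+2Tw^2$ to obtain part 2. □

**Lemma A.2 (Adaptive Gaussian shifts).** *Let $e_i$ be finitely many vectors, each determined before the standard Gaussian vector $\epsilon_i$ is drawn, with $v=\sum_i\|e_i\|_2^2\le\alpha^2$. For every convex $\chi\ge0$ and $Z\sim\mathcal N(0,1)$,*
$$\mathbb E\,\chi\big(e^{\sum_ie_i^\top\epsilon_i-v/2}\big)\le\mathbb E\,\chi\big(e^{\alpha Z-\alpha^2/2}\big).$$

*Proof.* Let $Z'$ be an independent standard normal and put $\Xi=\sum_ie_i^\top\epsilon_i+\sqrt{\alpha^2-v}\,Z'$. Integrating out $Z'$ and then the $\epsilon_i$ in reverse order gives $\mathbb Ee^{\vartheta\Xi}=e^{\vartheta^2\alpha^2/2}$ for all $\vartheta$. Hence $\Xi\sim\mathcal N(0,\alpha^2)$. The argument of $\chi$ on the left equals $\mathbb E_{Z'}e^{\Xi-\alpha^2/2}$, so Jensen's inequality applies. □

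### A.3 FROM SPREADS TO VALUE-WEIGHTED INFORMATION GAIN

Within an episode, $\mathbb E_\pi$ denotes expectation over a trajectory of the selected policy under $f^\star$, conditional on earlier episodes. We write $\mathrm{reg}$ for the regret of that episode.

**Lemma A.3 (Accumulation).** *Let $\zeta\ge0$ and $\Lambda\ge1$ be constants. Suppose that, on the calibration event, each episode has a critic $F$ with values in $[0,T]$ and $F_T=0$ such that*
$$Y=\zeta+\Lambda\,\mathbb E_\pi\sum_t\big(S[F]+dT^3\tau^2\big)(z_t)$$
*bounds both $\mathrm{reg}$ and $\max_t\mathbb E_\pi|F_t-V^\pi_t|(s_t)$. Then, with probability at least $1-3\delta$,*
$$R_N\le2N\zeta+\widetilde{\mathcal O}\big(\Lambda\beta\sqrt{N\Gamma_N^\star}+\Lambda^2(1+\beta^2\Gamma_N)\big).$$

*Proof.* **One episode.** Define
$$\omega(z)=\|\nabla\overline V{}^\star_{t+1}(f^\star(z))\|_2,\qquad P=\mathbb E_\pi\sum_t(\omega\tau)(z_t),\qquad Q=\mathbb E_\pi\sum_t\tau(z_t)^2 .$$
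The Gaussian Poincaré inequality, the Hessian bound of Lemma A.1 and equation 1 give
$$S[F]\le\tau\big(\mathbb E_\xi\|\nabla\overline F_{t+1}(\mu+\tau\xi)\|_2^2\big)^{1/2}\le\tau\|\nabla\overline F_{t+1}(f^\star)\|_2+T\sqrt{2d}\,\tau^2.\tag{7}$$
The gradient bound, applied to $F_{t+1}-V^\star_{t+1}$, gives
$$\|\nabla\overline F_{t+1}(f^\star)\|_2\le\omega+\big(T\,\overline{|F_{t+1}-V^\star_{t+1}|}(f^\star)\big)^{1/2}.$$

The quantity $\mathbb E_\pi(V^\star_t-V^\pi_t)(s_t)$ is the expected sum of the nonnegative optimality gaps from stage $t$ onward, so it is at most $\mathrm{reg}$. Thus $\mathbb E_\pi|F_t-V^\star_t|(s_t)\le2Y$. Summing over stages and using Cauchy–Schwarz,
$$Y\le\zeta+\Lambda P+\Lambda T\sqrt{2QY}+2\Lambda dT^3Q .$$
Since $\Lambda T\sqrt{2QY}\le Y/2+\Lambda^2T^2Q$, we obtain
$$\mathrm{reg}\le Y\le2\zeta+2\Lambda P+6\Lambda^2dT^3Q.\tag{8}$$

**All episodes.** We use $x\le(1+\bar x)\log(1+x)$ for $0\le x\le\bar x$. Discarding observations from other stages can only increase the posterior variance. The log-determinant identity, applied stage by stage, therefore gives
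$$\sum_{n,t}\tau_n(z_{n,t})^2\le2T(1+\kappa)\beta^2\Gamma_N .$$
Since $\omega\le T$, the definition of $\Gamma_N^\star$ and Cauchy–Schwarz give
$$\sum_{n,t}(\omega\tau_n)(z_{n,t})\le\beta\sqrt{2NT(1+\kappa T^2)\Gamma_N^\star}.$$

To pass to conditional expectations, let $Z_n\in[0,\bar Z]$ be adapted with conditional means $m_n$. Because $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_{i\le n}(m_i/2-Z_i)/\bar Z)$ is a supermartingale. By Markov's inequality, $\sum m_n\le2\sum Z_n+2\bar Z\log(1/\delta)$ with probability at least $1-\delta$. Applying this to both sums yields
$$\sum_nP_n=\widetilde{\mathcal O}\big(1+\beta\sqrt{N\Gamma^\star_N}\big),\qquad\sum_nQ_n=\widetilde{\mathcal O}(1+\beta^2\Gamma_N).\tag{9}$$
Summing equation 8 completes the proof. □

## B THE GREEDY TASK CRITIC

Fix a calibrated episode. Define the shortfall of an action in the mean model and the one-step value error by
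$$A(z)=W_t(s)-r(z)-\overline W_{t+1}(\mu(z))\ge0,\qquad D(z)=\overline W_{t+1}(f^\star(z))-\overline W_{t+1}(\mu(z)).$$
Note that $|D|\le T$ and that $D=0$ at stage $T-1$. Telescoping gives
$$\mathbb E_{\pi',\mu}\sum_t(r+b)(z_t)-\mathbb EW_0(s_0)=\mathbb E_{\pi',\mu}\sum_t(b-A)(z_t),\tag{10}$$
$$V_t^{\pi'}(s)-W_t(s)=\mathbb E_{\pi',f^\star}\Big[\sum_{i\ge t}(D-A)(z_i)\,\Big|\,s_t=s\Big].\tag{11}$$
Both hold for every Markov policy $\pi'$, and equation 10 also holds for randomized, history-dependent policies.

### B.1 OPTIMISM BY RANDOMIZED STOPPING

Run $\pi^\star$ in the mean model, with noise $\epsilon_i$, and put $e_i=f^\star(z_i)-\mu(z_i)$. The likelihood ratio of the true model and its running minimum are
$$L_t=\exp\sum_{i<t}\big(e_i^\top\epsilon_i-\tfrac12\|e_i\|_2^2\big),\qquad \underline L_t=\min_{0\le i\le t}L_i\le1 .$$
A direct change of measure does not work, because the summands $D-A$ have both signs. We instead compare with a policy that abandons $\pi^\star$ once its trajectory has become unlikely under the true model.

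**Lemma B.1 (Optimism).** *For any bounded bonus $b\ge0$,*
$$\mathbb E(V_0^\star-U_0)(s_0)\le\sum_{t=0}^{T-2}\mathbb E_{\pi^\star,\mu}\big[L_tD(z_t)-\underline L_t\,b(z_t)\big].$$

*Proof.* Draw $\upsilon$ uniformly from $(0,1)$. Let $\pi'$ follow $\pi^\star$ while $\underline L_t\ge\upsilon$ and act greedily for $W$ afterwards. Given a trajectory of $\pi^\star$, the probability that $\pi'$ still follows it at stage $t$ is $\underline L_t$. After the switch, $b-A=b\ge0$.

The value $U_0$ dominates the augmented mean-model return of every policy, including $\pi'$. Equation 10 therefore gives
$$\mathbb E(U_0-W_0)(s_0)\ge\mathbb E_{\pi^\star,\mu}\sum_t\underline L_t\,(b-A)(z_t).$$
Equation 11 and a change of measure give
$$\mathbb E(V_0^\star-W_0)(s_0)=\mathbb E_{\pi^\star,\mu}\sum_tL_t\,(D-A)(z_t).$$
Subtract, and use $(L_t-\underline L_t)A\ge0$. The remaining term at $t=T-1$ is nonpositive. □

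**Lemma B.2 (Return transfer).** *If $0\le b\le\bar b$, the selected policy satisfies*
$$\mathbb E(U_0-W_0)(s_0)+\mathbb E_\pi\sum_tA(z_t)\le e\,\mathbb E_\pi\sum_t\big(b+dT^2\bar b\,\tau^2\big)(z_t).$$

*Proof.* The function $X_t=U_t-W_t$ takes values in $[0,T\bar b]$. At the selected action, equation 3 and Lemma A.1 give
$$X_t(s)+A(z)=b(z)+\overline X_{t+1}(\mu(z))\le b(z)+(1+1/T)\overline X_{t+1}(f^\star(z))+dT^2\bar b\,\tau(z)^2 .$$
Multiply by $(1+1/T)^t\in[1,e]$, take $\mathbb E_\pi$, and sum over $t$. The terms $X_t$ with $t\ge1$ cancel. □

### B.2 REGRET BOUND

*Proof of Theorem 5.1.* Write $S=S[W]$ and $K=e^{\alpha u_N-\alpha^2/2}$, so that $b=Kc_NS$. Define
$$\psi=\mathbb E\big(e^{\alpha Z-\alpha^2/2}-K\big)_+=\Phi(\alpha-u_N)-K\Phi(-u_N)=\frac{\Psi_N-K}{\sqrt N}.$$
In particular, $K\le\Psi_N$ and $N\psi\le\Psi_N\sqrt N$.

**Optimism.** Lemma 4.2 gives $D\le\min\{T,c_NS\}+c_NT/N$. Hence
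$$L_tD-\underline L_tb\le T(L_t-K\underline L_t)_++\frac{c_NT}{N}L_t\le T\sum_{i\le t}L_i\Big(\frac{L_t}{L_i}-K\Big)_++\frac{c_NT}{N}L_t .$$
For $t\le T-2$, the ratio $L_t/L_i$ involves at most $T-2$ shifts, each of squared length at most $d\rho^2$. Apply Lemma A.2 conditionally on the trajectory up to stage $i$, and use $\mathbb EL_i=1$. Each summand then has expectation at most $\psi$. By Lemma B.1,
$$\mathbb E(V^\star_0-U_0)(s_0)\le T^3\psi+c_NT^2/N .$$

**Accumulation.** By equation 11,
$$\mathrm{reg}=\mathbb E(V_0^\star-U_0)(s_0)+\mathbb E(U_0-W_0)(s_0)+\mathbb E_\pi\sum_t(A-D)(z_t),\tag{12}$$
and $\mathbb E_\pi|W_t-V_t^\pi|(s_t)\le\mathbb E_\pi\sum_i(A+|D|)(z_i)$. Apply Lemma B.2 with $\bar b=\lambda T$, note that $U_0\ge W_0$, and bound $|D|$ by Lemma 4.2. The hypotheses of Lemma A.3 then hold with
$$F=W,\qquad\zeta=T^3\psi+2c_NT^2/N,\qquad\Lambda=e\lambda+c_N\le4c_N\Psi_N .$$
That lemma and the bound $\Psi_N^2\le\Psi_N\sqrt N$ give the theorem. □

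### B.3 THE SQUARED SPREAD

**Proposition B.3.** *Under Assumptions 3.1–3.3, use $b=\lambda S[W]^2$ with $\lambda=e^{\alpha^2/2}\sqrt{N/(1+\beta^2\Gamma_N)}$. With probability at least $1-3\delta$,*
$$R_N=\widetilde{\mathcal O}\big(e^{\alpha^2/2}\sqrt{N(1+\beta^2\Gamma_N)}\big).$$

*Proof.* Maximizing over $S$ gives $L_tc_NS-\lambda\underline L_tS^2\le c_N^2L_t^2/(4\lambda\underline L_t)$. For $t\le T-2$, Lemma A.2 gives
$$\mathbb E[L_t^2/\underline L_t]\le\sum_{i\le t}\mathbb E[L_i(L_t/L_i)^2]\le Te^{\alpha^2}.$$
The first inequality in equation 7 and Lemma A.1 give $S\le T\tau$. Substitute Lemmas 4.2, B.1 and B.2, with $\bar b=\lambda T^2$, into equation 12:
$$\mathrm{reg}\le\frac{c_N^2T^2e^{\alpha^2}}{4\lambda}+2e\lambda dT^4Q+c_NT\sqrt{TQ}+\frac{2c_NT^2}{N}.$$
Sum over episodes using equation 9 and Cauchy–Schwarz. □

## C THE AUGMENTED CRITIC

*Proof of Theorem 5.6.* Put $\varepsilon=c_NT/N$. On the calibration event, Lemma 4.2 gives, for every action,
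$$-\varepsilon\le\overline U_{t+1}(\mu(z))+c_NS[U](z)-\overline U_{t+1}(f^\star(z))\le2c_NS[U](z)+\varepsilon.\tag{13}$$
Since $V_t^\star\le T-t$, backward induction with the left inequality yields $U_t\ge V_t^\star-(T-t)\varepsilon$.

At the selected action, consider the residual $U_t(s)-r(z)-\overline U_{t+1}(f^\star(z))$. It obeys both bounds in equation 13. Truncation preserves the lower bound because $r+\overline U_{t+1}\le T-t$. The difference $U_t-V^\pi_t$ is the expected sum of future residuals. Hence Lemma A.3 applies with $F=U$, $\zeta=2T\varepsilon$ and $\Lambda=2c_N$. □

## D LOWER BOUNDS

Every instance has $d=1$, $s_0=0$, actions $\{0,1\}$ and $B=1$. The kernel is $k(z,z')=\phi(z)^\top\phi(z')$, where $\phi(z)\in\{0,\rho\mathbf e_1,\rho\mathbf e_2\}$ and $\mathbf e_1,\mathbf e_2$ are orthonormal. The truth is $h=\mathbf e_1^\top\phi$. Rewards, features and nominal means are zero unless specified.

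Inputs with $\phi=0$ have $\mu=f^\star$ and $\tau=0$. Until the feature $\rho\mathbf e_1$ is observed, inputs carrying it have $\mu=f_0$ and $\tau=\rho$, while their true mean is $f_0+\rho$. We write $g_\rho=\Phi(\rho)-\frac12$.

### D.1 THE MATCHING LOWER BOUND

**Proof idea.** One route has an unknown drift that carries the agent toward a prize. The model believes that the prize is reached with probability of order $N^{-1/2}$. A second route keeps a spread of order $N^{-1/2}$ even after $N$ visits, so it scores higher for every coefficient. The true probability of reaching the prize is larger by a factor of order at least $\Psi_N$.

*Proof of Theorem 5.2.* **The instance.** Let $m=T-2$ and
$$\nu=\frac{\varphi(1)}{\sqrt{1+\rho^2}},\qquad\tau_0=\frac{\rho}{\sqrt{(1+\rho^2)N}},\qquad q=\frac{\nu\tau_0}{8},\qquad\Delta=\frac{\tau_0}{4}.$$
Define $u>0$ by $\Phi(-u)=q$. Choose $M$ so large that $\eta=\Phi(-M/\sqrt{m+\rho^2})$ satisfies
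$$\eta\le\Delta,\qquad \eta/2+m\sqrt\eta\le q/2,\qquad Nm\eta\le1/8 .$$

- At stage $0$, action 1 has feature $\rho\mathbf e_1$. Action 0 has $f_0=-2M$ and reward $\Delta$.
- At stages $1,\dots,m-1$, we have $f_0=s$. The feature is $\rho\mathbf e_1$ if $s>-M$.
- At stage $m$, the feature is $\rho\mathbf e_1$ if $s\ge u\sqrt m$. It is $\rho\mathbf e_2$ if $s\le-M$ and the action is 1.
- At stage $T-1$, the reward is $\mathbf 1\{s>0\}$, whose smoothing is $\Phi$.

Consider the event that calibration holds and that, in every episode, the first $m$ partial sums of the noise are at most $M$. It has probability at least $1-\delta-Nm\eta\ge1/2$. On this event, an episode that starts with action 0 does not reveal $\rho\mathbf e_1$. We show by induction that every episode starts with action 0. Assume that $\rho\mathbf e_1$ is still unobserved, and write $\lambda=\lambda_n$.

**Score of action 0.** Let $y$ and $\tau$ be the model mean and width at feature $\rho\mathbf e_2$. The true mean there is zero, so $|y|\le\tau$. After at most $N$ observations, $\tau\ge\rho/\sqrt{1+N\rho^2}\ge\tau_0$. Cauchy–Schwarz and Gaussian integration by parts give
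$$\operatorname{Std}\Phi(y+\tau\xi)\ge\mathbb E[\xi\,\Phi(y+\tau\xi)]=\frac{\tau}{\sqrt{1+\tau^2}}\,\varphi\Big(\frac{y}{\sqrt{1+\tau^2}}\Big)\ge\nu\tau .$$
Also $\Phi(y)\ge\frac12-\frac\tau2$, and every stage-$m$ spread is at most $\frac12$. Thus $U_m(s)=\frac12+Y$ for $s\le-M$, where
$$\max\{0,\ \tau(\lambda\nu-\tfrac12)\}\le Y\le(1+\lambda)/2 .$$
Moreover $U_m\ge\frac12$ everywhere. In the model, action 0 leads to $s_m\le-M$ with probability at least $1-\eta\ge\frac12$. Its score is therefore at least $\frac12+\Delta+Y/2$.

**Score of action 1.** In the model, the state follows a driftless random walk up to stage $m$. It ends in $[u\sqrt m,\infty)$ with probability $q$, and there $U_m\le(1+\lambda)/2$. It ends in $(-\infty,-M]$ with probability at most $\eta$. Elsewhere $U_m=\frac12$.

It remains to bound the earlier bonuses. Since $0\le W_m(s)-\frac12\le\mathbf 1\{s\le-M\}$, for $t<m$ we have
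$$\mathbb E\,S[W](z_t)^2\le\mathbb E\big[\overline W_{t+1}(s_t+\rho\xi)-\tfrac12\big]\le\mathbb P\big(\mathcal N(0,m+\rho^2)\le-M\big)=\eta .$$
The score of action 1 is therefore at most
$$\tfrac12+\tfrac12\lambda q+\tfrac12\eta(1+\lambda)+\lambda m\sqrt\eta\le\tfrac12+\tfrac12\Delta+\lambda q .$$

If $\lambda<1/\nu$, then $\lambda q<\Delta/2$. If $\lambda\ge1/\nu$, then $Y\ge\tau_0\lambda\nu/2=4\lambda q$. In both cases action 0 has the strictly higher score, which completes the induction.

**Regret.** Let $G(q)=\Phi(\alpha+\Phi^{-1}(q))$. A walk with drift $\rho$ ends in $[u\sqrt m,\infty)$ with probability $G(q)$. After action 1, the true state coincides with this walk unless the walk visits $(-\infty,-M]$, which has probability at most $m\eta$. So action 1 has true value at least $\frac12+g_\rho G(q)-m\eta$. Any policy that starts with action 0 has value at most $\frac12+\Delta+m\eta$. Hence
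$$R_N\ge g_\rho NG(q)-N\Delta-2Nm\eta\ge g_\rho NG(q)-\sqrt N .$$

The derivative $G'(q)=e^{-\alpha\Phi^{-1}(q)-\alpha^2/2}$ is decreasing, so $G$ is concave with $G(0)=0$. We have $q=c'N^{-1/2}$, where $c'\in(0,1)$ depends only on $\rho$. Therefore $NG(q)\ge c'NG(N^{-1/2})=c'\Psi_N\sqrt N$. Take $c_\rho=c'g_\rho$. □

### D.2 THE HORIZON BARRIER

*Proof of Theorem 5.3.* Let $m=T-2$.

- At stages $t<m$, both actions have $f_0=s$. Action 1 has feature $\rho\mathbf e_1$, and action 0 has reward $g_\rho/(8m)$.
- At stage $m$, the feature is $\rho\mathbf e_1$ if $s\ge\rho m$.
- At stage $T-1$, the reward is $\mathbf 1\{s>0\}$.

While $\rho\mathbf e_1$ is unobserved, both task critics equal $\frac12$ at stage $m$. Suppose the critic is constant at stage $t+1\le m$. Then the stage-$t$ bonus vanishes. The two actions have the same model transition, so action 0 is strictly preferred in every state, and the critic is constant at stage $t$. By induction, the agent takes action 0 at all stages $t<m$.

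This policy reveals $\rho\mathbf e_1$ with probability $\Phi(-\alpha)\le\frac12e^{-\alpha^2/2}\le1/(2N)$ per episode. With probability at least $1/2$, it is therefore used in all $N$ episodes. Its value is at most $\frac12+g_\rho/8+g_\rho/(2N)$, while always taking action 1 has value $\frac12+g_\rho/2$. The difference exceeds $g_\rho/8$. □

### D.3 DERIVATIVE BONUSES

*Proof of Proposition 5.4.* Gaussian smoothing multiplies $\cos(jy)$ by $e^{-j^2/2}$, so it is invertible on cosine polynomials. For small enough $c>0$, there is therefore a function $R$ with values in $[0,1]$ and
$$\overline R(y)=\frac12+2c\Big(\frac{1-\cos y}{1-\cos1}\Big)^m .$$
Take $T=2$, $\rho=1$ and final reward $R(s)$. At stage 0, action 1 has feature $\mathbf e_1$ and action 0 has reward $c$.

All three critics equal $R$ at stage 1. Both actions have model mean zero, where the derivatives of $\overline R$ of orders $1,\dots,m$ vanish. The bonuses are thus zero, and the agent takes action 0 forever. It earns $\frac12+c$, whereas action 1 earns $\overline R(1)=\frac12+2c$. □

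### D.4 THE ON-POLICY CRITIC

**Proof idea.** Wherever a reward is available, the exploring policy gives it up for a slightly larger bonus. Its task value is then flat, so the action that leads to the reward receives no bonus.

*Proof of Proposition 5.5.* Let $v=\frac18\operatorname{Std}\Phi(2\xi)$, an absolute constant. Choose $M$ with $\Phi(-M-2)\le v/(40N)$. Put $\iota=1/(4\lambda)$ if $\lambda>1/4$, and $\iota=0$ otherwise.

- At stage 0, action 1 has feature $2\mathbf e_1$. Action 0 has $f_0=-M$ and reward $v/4$.
- At stage 1, in states $s\ge2$, action 0 has reward $v$ and action 1 has feature $2\mathbf e_1$.
- At stage 2, the reward is $\iota\mathbf 1\{s>0\}$.

Suppose that $2\mathbf e_1$ is unobserved. At stage 0, action 0 scores at least $\iota/2+v/4$. We show that action 1 scores less.

If $\lambda>1/4$, then at stage 1 and $s\ge2$, action 1 has bonus $8\lambda\iota v=2v>v$ and is selected. Hence $W_1^\pi\equiv\iota/2$, and the stage-0 bonus is zero. At stage 0, action 1 scores $\iota/2+2v\Phi(-2)<\iota/2+v/4$.

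If $\lambda\le1/4$, then $W_1^\pi=v\mathbf 1\{s\ge2\}$, whose spread is at most $v/2$. At stage 0, action 1 scores at most $v\Phi(-2)+v/8<v/4$.

The agent thus starts with action 0, which reveals $2\mathbf e_1$ with probability at most $v/(40N)$ per episode. With probability at least $1/2$, it does so in all $N$ episodes. Its true value is at most $\iota/2+v/4+v/20$. Taking action 1 and then action 0 has true value $\iota/2+v/2$. Hence $R_N\ge vN/5$. □
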